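# On Disrupting Pairwise Connectivity in Directed Networks: Integrality Gap and Improved Pseudo-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A β-disruptor of a directed network on $n$ nodes is a set of edges, or of vertices, whose removal leaves at most a β fraction of the node pairs strongly connected. Suppose that every removal costs at least 1, and let OPT be the least cost of a β-disruptor. For $0\le\beta<1$ and $0<\epsilon\le1$, we find in expected polynomial time a $(1+\epsilon)\beta$-disruptor of cost
$$O\big(\sqrt{\lambda b}+b\ln(2b)+\sqrt\lambda/\epsilon\big)\cdot\mathrm{OPT},$$
where $b=1+\ln\min\{n,1/\beta\}$ and $\lambda=1+\ln\min\{n,\mathrm{OPT}/\epsilon\}$. For fixed β and ε the ratio is $O(\sqrt{\log(2\,\mathrm{OPT})})$, improving the known $O(\sqrt{\log n})$. For fixed ε and $\beta\ge\exp(-\ln n/(\ln\ln n)^2)$ it is $O(\sqrt{\log n\log(2/\beta)})$. In that range, for $\beta\le1/16$, we prove a matching integrality gap for our semidefinite relaxation.

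**Index Terms**—Network vulnerability, Pairwise connectivity, Directed separators, Semidefinite programming, Approximation algorithm.

## 1 INTRODUCTION

A network can be disconnected and still serve almost all of its users. A useful assessment of vulnerability should therefore say how much an attacker must spend to cause a prescribed amount of damage. Dinh, Xuan, Thai, Pardalos and Znati [1] formalized this as the β-disruptor problem, which measures damage by the number of node pairs that can still reach each other.

Their algorithms are pseudo-approximations: the output meets a relaxed level $\beta'$, and its cost is compared with the optimum at level β. For fixed levels and unit costs, they obtained the ratio $O(\log^{1.5}n)$ for edges when $\beta'>\beta$, and $O(\log n\log\log n)$ for vertices when $\beta'>\sqrt\beta$. Dinh and Thai [2] later reached $O(\sqrt{\log n})$ for any fixed $\beta'>\beta$.

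Two weaknesses remain. The ratio grows with the size of the network even when a handful of failures suffices. Moreover, repeated sparsest cuts pay a factor $\sqrt{\log n}$ each time the connectivity is halved, which is wasteful when β is small. We address both by rounding a single relaxation, in a way that can achieve many halvings in one step.

With $b$ and λ as in the abstract, and costs at least 1, our contributions are the following:

- A randomized pseudo-approximation with $\beta'=(1+\epsilon)\beta$ and ratio $O(\sqrt{\lambda b}+b\ln(2b)+\sqrt\lambda/\epsilon)$, for both edge and vertex disruptors in directed graphs (Theorems 2 and 3). The hidden constant is absolute, so β and ε may depend on $n$.
- An integrality gap of $\Omega(\sqrt{\log n\log(1/\beta)})$ for our relaxation when $2n^{-1/6}\le\beta\le1/16$ (Theorem 1).
- A corresponding improvement for the directed separator problem on which the vertex algorithm of [1] is built (Corollary 1).

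### 1.1 Model and Definitions

A network is a loopless directed graph $G=(V,E)$ with costs $c\ge1$ on its edges or on its vertices. Any positive costs can be scaled to this form. We abbreviate "strongly connected component" to SCC.

To treat both versions together, we allow a set $T\subseteq V$ of $n\ge2$ *terminals*, with $|V|\le2n$, and write $\|S\|=|S\cap T|$. The pairwise connectivity is
$$\mathcal P(G)=\sum_{S\text{ an SCC of }G}\binom{\|S\|}{2}.$$
The problems of [1] have $T=V$.

*Definition 1:* Let $P=\beta\binom n2$. A set $F\subseteq E$ is a *β-edge disruptor* if $\mathcal P(G-F)\le P$. For $T=V$, a set $Z\subseteq V$ is a *β-vertex disruptor* if $\mathcal P(G-Z)\le P$.

In either version OPT denotes the minimum cost. We assume $\mathcal P(G)>P$, since otherwise nothing needs to be removed. Thus $\mathrm{OPT}\ge1$. Throughout, $0\le\beta<1$, $0<\epsilon\le1$, and
$$b=1+\ln\min\{n,1/\beta\},\qquad \lambda=1+\ln\min\{n,\mathrm{OPT}/\epsilon\},$$
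with $1/0=\infty$.

*Definition 2:* A *negative-type metric* is a function $\rho(u,v)=|p_u-p_v|^2$, for Euclidean vectors $p_u$, that satisfies the triangle inequality. Distinct points may be at distance zero.

Such metrics include all $\ell_1$ metrics and are closed under averaging. We write $B(u,r)$ for a closed ball and $A^\eta$ for the set of points within distance η of $A$. As usual, we ignore finite precision in semidefinite programming and Gaussian sampling.

### 1.2 Related Work

The closest result is that of Dinh and Thai [2], which rests on the sparsest cut algorithms of [3], [4]. For fixed ε and variable β, repeated sparsest cuts give the ratio $O(b\sqrt{\log n})$. Spreading metrics give $O(\log n\log\log n)$ for directed separators and for feedback sets, the latter being the case $\beta=0$ [5], [6]. Our ratio is asymptotically smaller than both bounds whenever $b\to\infty$ and $b=o(\log n)$. For example, at $\beta=e^{-\sqrt{\ln n}}$ it is $O(\log^{3/4}n)$ instead of $O(\log n)$. When β is polynomially small, our worst-case bound is $O(\log n\log\log n)$, and we claim no improvement there.

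For *undirected edge* cuts, the ratio $O(\sqrt{\log n\log k})$ is known for partitioning into pieces of size about $n/k$ [7], [8]. For small-set *vertex* expansion, the algorithm of Louis and Makarychev [9] loses a factor nearly linear in $k$. We know of no earlier directed counterpart of [7].

The ratio $O(\sqrt{\log\mathrm{OPT}})$ was obtained for a single balanced separator by Feige, Hajiaghayi and Lee [10], and in directed graphs by Anand, Lee, Li and Saranurak [11]. The latter result weakens the balance to some constant below 1. Recent work on balanced separators also improves the running time [12].

Several of our ingredients are borrowed:

- Describing directed cuts by a metric and a potential comes from Agarwal et al. [4].
- Region growing is due to Leighton and Rao [15], and the choice of radius in Case 1 of Lemma 3 is Seymour's [5].
- Case 2 of Lemma 3 is a small-set form of the structure theorem of Arora, Rao and Vazirani [3]. It develops the proof by Gaussian maxima in the notes of Barak and Steurer [13], and uses high Gaussian thresholds as in [7], [14].
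- The last phase of our algorithm follows the greedy scheme of [2].

## 2 RELAXATION AND INTEGRALITY GAP

### 2.1 A semidefinite relaxation

The SCCs left by a disruptor can be ordered topologically. Our relaxation records how this order looks from each terminal.

It has a variable $x_{uv}\ge0$ for each edge, and a variable $y_{uv}\in[0,1]$ for each unordered pair of distinct terminals. For each $a\in T$ it has a negative-type metric $\rho_a$ on $V$ and a function $\varphi_a:V\to\mathbb R$. We put $y_{uu}=0$ and minimize $\sum_{e}c(e)x_e$ subject to
$$\rho_a(u,v)+\varphi_a(u)-\varphi_a(v)\le4x_{uv}\qquad(a\in T,\ (u,v)\in E),\tag{1}$$
$$\rho_a(u,v)+\rho_u(v,a)+\rho_v(a,u)\ge y_{uv}\qquad(a,u,v\in T),\tag{2}$$
$$\sum_{\{u,v\}\subseteq T,\ u\ne v}(1-y_{uv})\le P.\tag{3}$$
This is a semidefinite program of polynomial size.

*Lemma 1:* Every β-edge disruptor $F$ gives a feasible solution of value $c(F)$.

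*Proof:* Number the SCCs of $G-F$ topologically, and let $\pi(u)$ be the number of the SCC of $u$. Let $x$ be the indicator of $F$, and let $y_{uv}$ indicate that $\pi(u)\ne\pi(v)$. Put
$$\varphi_a(u)=\operatorname{sgn}(\pi(u)-\pi(a)),\qquad\rho_a(u,v)=|\varphi_a(u)-\varphi_a(v)|.$$

The left side of (1) is always at most 4. It is zero on a surviving edge, because there $\pi(u)\le\pi(v)$.

For (2), suppose $\pi(u)\ne\pi(v)$ and sort $a,u,v$ by π. Seen from the middle element, the first and last elements have different signs. So one of the three terms is at least 1.

Finally, the left side of (3) equals $\mathcal P(G-F)$. □

### 2.2 Integrality gap for β-vertex disruptor

Vertex removal reduces to edge removal by splitting vertices, as in [1]. Using terminals makes the reduction exact.

The *split graph* $G'$ has vertices $v^-,v^+$ and an edge $(v^-,v^+)$ for each $v\in V$, and an edge $(u^+,v^-)$ for each $(u,v)\in E$. Every edge with tail $v^-$ or $v^+$ costs $c(v)$. The terminals are the vertices $v^-$.

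*Lemma 2:* For every β, a β-vertex disruptor of $G$ can be converted in polynomial time into a β-edge disruptor of $G'$ of no greater cost, and conversely.

*Proof:* Given $Z$, take $F=\{(v^-,v^+):v\in Z\}$. Every closed walk in $G'-F$ projects to a closed walk in $G-Z$, so $\mathcal P(G'-F)\le\mathcal P(G-Z)$.

Given $F$, let $Z$ consist of those $v$ for which $v^-$ or $v^+$ is the tail of an edge of $F$. Then $c(Z)\le c(F)$. Every closed walk in $G-Z$ lifts to $G'-F$, so $\mathcal P(G-Z)\le\mathcal P(G'-F)$. □

We use Talagrand's inequality [16]. Let $A\subseteq\{0,1\}^d$ have density $a\in(0,1)$. Let $h_A(v)$ count the cube neighbors of $v$ outside $A$ if $v\in A$, and let it be zero otherwise. Then, for uniform $v$,
$$\mathbb E\sqrt{h_A(v)}=\Omega\Big(a(1-a)\sqrt{\ln\tfrac1{a(1-a)}}\Big).$$
Let $\partial S$ be the set of points at Hamming distance exactly 1 from $S$. Applying the inequality to the complement of $S$, and using $h_A\le d$, gives
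$$|\partial S|=\Omega\Big(|S|\sqrt{\ln(2^d/|S|)/d}\Big)\qquad\text{for }0<|S|\le2^{d-1}.\tag{4}$$

*Theorem 1:* Let $n=2^d$ and $2n^{-1/6}\le\beta\le1/16$. There is an $n$-vertex graph with unit costs in which every $2\beta$-vertex disruptor costs $\Omega(\sqrt{\log n\log(1/\beta)})$ times the value of the level-β relaxation on its split graph.

*Proof:* Join two points of $\{0,1\}^d$ in both directions if their Hamming distance $\operatorname{ham}(u,v)$ is 1 or 2.

On the split graph, let every $\rho_a$ assign distance $4\operatorname{ham}(u,v)/d$ to any copy of $u$ and any copy of $v$. Put $\varphi_a(v^-)=8/d$ and $\varphi_a(v^+)=0$. Then (1) holds with $x=2/d$ on the edges $(v^-,v^+)$ and $x=0$ elsewhere.

Taking $y_{uv}=\min\{1,4\operatorname{ham}(u,v)/d\}$ satisfies (2). By Hoeffding's inequality, at most $n^2e^{-d/8}/2\le P$ pairs have Hamming distance below $d/4$. This gives (3). The relaxation therefore has value at most $2n/d$.

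Now let $Z$ be a $2\beta$-vertex disruptor. Each remaining component $S$ satisfies $|S|/n\le2\sqrt\beta\le\beta^{1/4}\le1/2$. The sets $\partial S$ lie in $Z$. They are pairwise disjoint, since points at Hamming distance 2 are adjacent. Summing (4) gives
$$|Z|=\Omega\Big((n-|Z|)\sqrt{\ln(1/\beta)/d}\Big).$$
As $\ln(1/\beta)\le d$, it follows that $|Z|=\Omega(n\sqrt{\ln(1/\beta)/d})$. Dividing by $2n/d$ proves the claim. □

## 3 APPROXIMATING β-EDGE DISRUPTOR USING SMALL-SET SEPARATION

The rounding has three layers. We first find, in a negative-type metric, a set that is not too small and whose neighborhood is small. We then use such sets to split one SCC, charging each vertex for the logarithmic shrinkage of its component. Finally, we split components until the target is met.

### 3.1 Small-Set Separation

We need two standard facts [17]. Let $g$ be a standard Gaussian vector, and let $M=\max_{i\le m}\langle g,a_i\rangle$ with all $|a_i|\le\sigma$. First, $\mathbb EM\le\sigma\sqrt{2\ln m}$. Second, each of the events $M>\mathbb EM+t$ and $M<\mathbb EM-t$ has probability at most $e^{-t^2/(2\sigma^2)}$.

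*Lemma 3:* Let ρ be a negative-type metric on $m$ points, and let ν be a probability measure on them. Let $\Delta>0$ and $\tau\ge1$, and suppose that $\nu(B(u,\Delta))\le1/3$ for every point $u$. Put
$$\eta=\frac{\Delta}{2400\,\big(\sqrt{(\ln m)/\tau}+1+\ln\tau\big)}.$$
In expected polynomial time one can find a real $k\in[1,\tau]$ and a set $A$ with
$$\nu(A)\ge e^{-45k}\qquad\text{and}\qquad\nu(A^\eta)\le e^{-k}.$$

*Proof:* **Case 1: some $u$ has $\nu(B(u,\Delta/2))\ge e^{-8\tau}$.**

Let $J=\lceil\log_2(8\tau)\rceil\le4(1+\ln\tau)$. For $0\le j\le J$ put
$$r_j=\frac\Delta2+\frac{j\Delta}{2J},\qquad a_j=-\ln\nu(B(u,r_j)).$$
Then $8\tau\ge a_0\ge\dots\ge a_J>1$, so $a_j\le2a_{j+1}$ for some $j<J$.

Take $A=B(u,r_j)$ and $k=\min\{\tau,a_{j+1}\}$. We have $a_j\le\min\{8\tau,2a_{j+1}\}\le8k$, which gives the first bound. Since $\eta\le\Delta/(2J)$, we have $A^\eta\subseteq B(u,r_{j+1})$, which gives the second.

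**Case 2: every $u$ has $\nu(B(u,\Delta/2))<e^{-8\tau}$.**

Here $m>e^{8\tau}$, and we will take $k=\tau$. Rescale the metric so that $\Delta=6$. Put
$$t=\sqrt\tau,\qquad J=1+\big\lceil\sqrt{(\ln m)/\tau}\,\big\rceil\le2\sqrt{(\ln m)/\tau}.$$
Then $J\eta\le1/200$.

The Gaussian kernel is positive semidefinite, so there are unit vectors $z_u$ with $\langle z_u,z_v\rangle=e^{-\rho(u,v)}$. They satisfy $|z_u-z_v|^2\le2\rho(u,v)$. Let $X_u=\langle g,z_u\rangle$. For $0\le j\le J$ define
$$M_j(u)=\max_{v\in B(u,j\eta)}(X_u-X_v),\qquad h_j(u)=\mathbb EM_j(u)=\mathbb E\max_{v\in B(u,j\eta)}(-X_v).$$
The two Gaussian facts apply to $M_j(u)$ with $\sigma=1/10$. The last expression shows that $h_j(u)$ is monotone under inclusion of balls, even when the centers differ.

*Choosing a radius.* For each $u$,
$$\sum_{j=1}^{J-1}\big(h_{j+1}(u)-h_{j-1}(u)\big)\le2h_J(u)\le\tfrac15\sqrt{2\ln m}\le\tfrac12(J-1)t.$$
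The summands are nonnegative. By averaging and Markov's inequality, we can fix $j\in\{1,\dots,J-1\}$ such that the deterministic set
$$Y=\{u:h_{j+1}(u)-h_{j-1}(u)\le t\}$$
has $\nu(Y)\ge1/2$. Define the random set of exceptional points
$$Z=\{u:M_{j+1}(u)>h_{j+1}(u)+t\ \text{ or }\ M_j(u)<h_j(u)-t\}.$$
By concentration, $\mathbb E\nu(Z)\le2e^{-50\tau}$.

Suppose that $u\in Y\setminus Z$, $v\notin Z$ and $\rho(u,v)\le\eta$. Then
$$B(u,(j-1)\eta)\subseteq B(v,j\eta)\subseteq B(u,(j+1)\eta).$$
The first inclusion gives $h_j(v)\ge h_{j-1}(u)$. The second gives $M_j(v)-X_v\le M_{j+1}(u)-X_u$. Hence
$$X_u-X_v\le M_{j+1}(u)-M_j(v)\le h_{j+1}(u)-h_{j-1}(u)+2t\le3t.\tag{5}$$

*Thresholding.* Let
$$U=\{u:8t\le X_u\le9t\},\qquad H=\{v:X_v\ge5t\}.$$
Each point lies in $U$ with the same probability
$$\gamma\ge te^{-81\tau/2}/\sqrt{2\pi}\ge e^{-42\tau}.$$

If $\rho(u,v)>3$, then $X_v=\theta X_u+\sqrt{1-\theta^2}\,\xi$, where $0<\theta<1/9$ and ξ is a standard Gaussian independent of $X_u$. Given $u\in U$, the event $v\in H$ requires $\xi\ge4t$, which has probability at most $e^{-8\tau}$. Since also $\nu(B(u,3))<e^{-8\tau}$, we get
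$$\mathbb E[\nu(H)\mid u\in U]\le2e^{-8\tau}.$$

Let $\mathcal E$ be the event $\nu(H)\le e^{-\tau}/2$. Markov's inequality gives $\Pr[\mathcal E\mid u\in U]\ge1/2$ for every $u$. Therefore the random variable
$$\Xi=\mathbf 1_{\mathcal E}\cdot\big(\nu(U\cap Y)-2\nu(Z)\big)$$
has $\mathbb E\Xi\ge\gamma/4-4e^{-50\tau}\ge\gamma/8$. Since $\Xi\le1$ and $\gamma/16\ge e^{-45\tau}$,
$$\Pr[\Xi\ge e^{-45\tau}]\ge\Pr[\Xi\ge\gamma/16]\ge\gamma/16\ge m^{-6}.\tag{6}$$

*Finding the set.* For $A\subseteq H$ put $\Psi(A)=\nu(A)-\nu(A^\eta\setminus H)$. By (5), the set $A_*=(U\cap Y)\setminus Z\subseteq H$ satisfies $A_*^\eta\setminus H\subseteq Z$. So whenever $\Xi\ge e^{-45\tau}$, the event $\mathcal E$ holds and $\Psi(A_*)\ge\Xi$.

The algorithm does not need to know $j$, $Y$ or $Z$. It samples $g$ and maximizes Ψ over the subsets of $H$. This is a maximum-weight closure problem, which one minimum cut solves [18]: points of $H$ earn their measure, and choosing one forces payment for the points outside $H$ within distance η of it.

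The algorithm accepts if $\mathcal E$ holds and the maximizer $A$ has $\Psi(A)\ge e^{-45\tau}$. Otherwise it repeats. By (6), the expected number of trials is at most $m^6$. An accepted set satisfies $\nu(A)\ge e^{-45\tau}$ and
$$\nu(A^\eta)\le\nu(H)+\nu(A^\eta\setminus H)\le\nu(H)+\nu(A)\le e^{-\tau}.\qquad\square$$

### 3.2 Splitting a Component

Fix a feasible solution of the relaxation, of value $W$. Give each vertex the volume
$$\omega(u)=4\sum_{v:(u,v)\in E}c(u,v)\,x_{uv},$$
so that $\omega(V)=4W$. Volumes stay fixed as edges are deleted.

For a set $S$ with $\|S\|\ge2$, let $y(S)$ be the sum of $y_{uv}$ over its unordered terminal pairs, and put
$$D(S)=\frac{2y(S)}{3\|S\|^2}.$$
For $\|S\|\le1$ put $y(S)=0$. The next lemma uses only constraints (1) and (2).

*Lemma 4:* There is an absolute constant $C$ with the following property. Let $S$ be an SCC of a spanning subgraph of $G$, with $s=\|S\|\ge2$ and $D=D(S)>0$. Let $\tau,\Lambda\ge1$ satisfy $\min\{|S|,\omega(S)/D\}\le e^\Lambda$, and put
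$$K=\sqrt{\Lambda/\tau}+1+\ln\tau.$$
In expected polynomial time one can find a set $F$ of edges inside $S$ whose deletion separates $q>0$ terminal pairs and satisfies
$$c(F)\le\frac{CK}{D}\sum_{u\in S}\omega(u)\min\Big\{\tau,\ \ln\frac{s}{\|S(u)\|}\Big\},\tag{7}$$
$$c(F)\le\frac{CK\tau}{D}\,\omega(S)\,\frac{q}{s^2}.\tag{8}$$
Here $S(u)$ is the SCC of $u$ after the deletion. The minimum in (7) is τ if $\|S(u)\|=0$.

*Proof:* Let ρ and φ be the averages of $\rho_a$ and $\varphi_a$ over $a\in S\cap T$, restricted to $S$. Average (2) over all ordered triples of terminals of $S$. For independent uniform terminals $u,v$ of $S$, this gives
$$\mathbb E\rho(u,v)\ge D.\tag{9}$$

Call $f:S\to\mathbb R$ *admissible* if $f(v)-f(u)\le4x_{uv}$ for every edge $(u,v)$ inside $S$. By (1), $\psi-\varphi$ is admissible whenever ψ is 1-Lipschitz with respect to ρ.

For admissible $f$ and $R\subseteq S$, let $R_t=\{v\in R:f(v)\le t\}$. Let $\delta(R_t)$ be the set of current edges from $R_t$ to $R\setminus R_t$. An edge $(u,v)$ belongs to $\delta(R_t)$ only if $f(u)\le t<f(v)$. Consequently, for every $t$,
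$$\int_{-\infty}^{t}c(\delta(R_{t'}))\,dt'\le\omega(R_t).\tag{10}$$
If $R$ is an SCC, then after deleting $\delta(R_t)$ no SCC meets both $R_t$ and $R\setminus R_t$.

**Case 1: some $p\in S$ has $\|B(p,D/4)\|\ge s/6$.**

Let $\psi=\rho(p,\cdot)$. By (9) and the triangle inequality, $\mathbb E\psi(v)\ge D/2$. Thus
$$\mathbb E|\psi(u)-\psi(v)|\ge\mathbb E\big[\mathbf 1_{\psi(u)\le D/4}\,(\psi(v)-\psi(u))\big]\ge D/24.$$
The admissible functions $\psi-\varphi$ and $-\psi-\varphi$ differ by $2\psi$. So one of them, $f$, has $\mathbb E|f(u)-f(v)|\ge D/24$.

With $\mu_t=\|S_t\|/s$, this says that $\int2\mu_t(1-\mu_t)\,dt\ge D/24$. Comparing with (10), we find $t$ with $0<\mu_t<1$ and
$$c(\delta(S_t))\le\frac{48}{D}\,\omega(S)\,\mu_t(1-\mu_t).$$

Take $F=\delta(S_t)$. Then $q\ge\mu_t(1-\mu_t)s^2$. Also, every $u\in S$ has
$$\ln\frac{s}{\|S(u)\|}\ge-\ln\max\{\mu_t,1-\mu_t\}\ge\mu_t(1-\mu_t).$$
Since $K,\tau\ge1$, both (7) and (8) follow.

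**Case 2: every $p\in S$ has $\|B(p,D/4)\|<s/6$.**

Put $w=D/(C_1K)$, where $C_1\ge32$ is an absolute constant fixed below.

*Flattening the potential.* For $f=-\varphi$, delete $\delta(S_t)$ for all $t\in\theta+w\mathbb Z$. By (10), the average cost over $\theta\in[0,w)$ is at most $\omega(S)/w$, and we choose the best θ. From now on, φ varies by at most $w$ on each SCC inside $S$.

We then repeat the following three steps as long as some SCC $R\subseteq S$ has $\|R\|>s/2$.

*Step 1: a small net.* Choose a maximal set $N\subseteq R$ whose pairwise distances exceed $4w$. Map each $v\in R$ to a point $\kappa(v)\in N$ within distance $4w$. Define a probability measure on $N$ by $\nu(p)=\|\kappa^{-1}(p)\|/\|R\|$.

Let $\Delta=D/8$. Since $\Delta+4w\le D/4$, each ball of radius Δ in $N$ has measure at most $(s/6)/(s/2)=1/3$. In particular, $m=|N|\ge3$.

For $p\in N$, follow a simple directed path in $R$ from $p$ to another point of $N$. Stop at the first vertex farther than $2w$ from $p$. Along this subpath the admissible function $\rho(p,\cdot)-\varphi$ rises by more than $w$. All its edges have their tails in $B(p,2w)$ and cost at least 1, so $\omega(B(p,2w))>w$.

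These balls are disjoint, so $m\le\omega(S)/w$. Also $m\le|S|$. Hence $m\le C_1Ke^\Lambda$, and
$$\sqrt{(\ln m)/\tau}+1+\ln\tau\le K+\sqrt{\ln(C_1K)}\le(1+\sqrt{C_1})K.$$
The radius that Lemma 3 provides for $(N,\nu)$ therefore satisfies
$$\eta\ge\frac{D}{19200\,(1+\sqrt{C_1})K}\ge10w,$$
once $C_1$ is a sufficiently large absolute constant.

*Step 2: a seed set.* Apply Lemma 3 to obtain $k\in[1,\tau]$ and $A_0\subseteq N$. Let $A=\kappa^{-1}(A_0)$, so that $\|A\|\ge e^{-45k}s/2$. Consider the admissible function
$$f(v)=\rho(v,A)-\varphi(v)+\min_R\varphi.$$
It is at most 0 on $A$. If $v\in R$ and $f(v)\le w$, then $\rho(v,A)\le2w$, and so $\rho(\kappa(v),A_0)\le10w\le\eta$. Thus, for all $t\in[0,w]$,
$$A\subseteq R_t\qquad\text{and}\qquad\|R_t\|\le e^{-k}s.\tag{11}$$

*Step 3: growing the region.* Let $\sigma=\omega(S)\|A\|/(ks)$, which is positive by Step 1. Put
$$\Phi(t)=\sigma+\int_0^tc(\delta(R_{t'}))\,dt'.$$
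By (10), $\Phi(t)\le\sigma+\omega(R_t)$. Hence
$$\int_0^w\frac{c(\delta(R_t))}{\Phi(t)}\,dt=\ln\frac{\Phi(w)}{\sigma}\le\ln(1+2ke^{45k})\le47k.$$
So some $t\in[0,w]$ satisfies
$$c(\delta(R_t))\le\frac{47}{w}\Big(\omega(S)\frac{\|A\|}{s}+k\,\omega(R_t)\Big).\tag{12}$$
We find such a $t$ by trying all level sets, and delete $\delta(R_t)$.

*Total cost.* By (11), each SCC inside a chosen region $R_t$ has fewer than $s/2$ terminals and is not processed again. The regions are therefore disjoint. Each contains a terminal, so there are at most $s$ iterations. Adding (12) over the iterations to the cost of flattening gives
$$c(F)\le\frac1w\Big(48\,\omega(S)+47\sum_{\text{regions}}k\,\omega(R_t)\Big).$$

At the end, every SCC inside $S$ has at most $s/2$ terminals. The minimum in (7) is thus at least $\ln2$ for every $u\in S$. By (11), it is at least $k$ for $u$ in a region with parameter $k$. This proves (7) with the constant $117C_1$.

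Finally, $q\ge s^2/4$ and each minimum is at most τ. So (8) follows with $C=468C_1$. □

### 3.3 Algorithm

Algorithm 1 has two phases. The first brings the connectivity down to $3P$, allowing a large shrinkage in each split. The second removes the remaining excess greedily.

---

**Algorithm 1.** β-edge Disruptor

**Input:** A directed graph $G$ with terminals $T$ and edge costs at least 1, and parameters β, ε.
**Output:** A $(1+\epsilon)\beta$-edge disruptor.

1. Compute a feasible solution of (1)–(3) of value $W\le2\,\mathrm{OPT}$, by solving the relaxation to additive error 1.
2. $\Lambda\leftarrow\ln\max\{e,\min\{2n,72W/\epsilon\}\}$.
3. *Phase 1.* **While** some SCC $S$ has $\|S\|>\max\{1,\beta n\}$ and $y(S)\ge\frac12\binom{\|S\|}{2}$, split $S$ by Lemma 4 with $\tau=b$.
4. *Phase 2.* **While** the pairwise connectivity exceeds $(1+\epsilon)P$, choose an SCC $S$ with $y(S)>0$ that minimizes $\omega(S)/y(S)$, and split it by Lemma 4 with $\tau=1$.
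5. Return all deleted edges.

---

*Lemma 5:* Phase 1 costs $O(\sqrt{\Lambda b}+b\ln(2b))\,W$ and leaves pairwise connectivity at most $3P$.

*Proof:* A selected SCC with $s$ terminals has $D(S)\ge(s-1)/(6s)\ge1/12$. Hence $\omega(S)/D(S)\le48W$, and Lemma 4 applies.

Fix a vertex $u$, and let $S_1\supset\dots\supset S_r$ be the SCCs containing $u$ that are split in this phase. Over the first $r-1$ splits, the logarithms in (7) telescope to at most
$$\ln(n/\|S_r\|)\le\ln\min\{n,1/\beta\}\le b.$$
The last split contributes at most $\tau=b$. The total cost is therefore at most $12CK\cdot2b\cdot\omega(V)$, where $K=\sqrt{\Lambda/b}+1+\ln b$. This is the stated bound.

When the phase ends, the SCCs with at most $\max\{1,\beta n\}$ terminals contain at most $\frac n2\max\{0,\beta n-1\}\le P$ terminal pairs in total. Every other SCC satisfies
$$\binom{\|S\|}2<2\Big(\binom{\|S\|}2-y(S)\Big).$$
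By (3), these contain at most $2P$ pairs in total. □

*Lemma 6:* Phase 2 is well defined, terminates, and costs $O(\sqrt\Lambda/\epsilon)\,W$.

*Proof:* Suppose that the current connectivity $Q$ exceeds $(1+\epsilon)P$. By Lemma 5 we have $Q\le3P$, so $P>0$.

By (3), the current SCCs satisfy $\sum_Sy(S)\ge Q-P>\epsilon P$. So an eligible SCC exists, and the selected one has $\omega(S)/y(S)\le4W/(\epsilon P)$. With $s=\|S\|$, we have $s^2\le4\binom s2\le12P$. Therefore
$$\frac{\omega(S)}{D(S)}\le\frac{6s^2W}{\epsilon P}\le\frac{72W}{\epsilon},$$
and Lemma 4 applies with $K=\sqrt\Lambda+1$.

By (8), a split that separates $q$ pairs costs at most $6CKWq/(\epsilon P)$. Each $q$ is a positive integer, and their sum over the phase is at most $3P$. The phase thus ends, at a total cost of at most $18CKW/\epsilon$. □

*Theorem 2:* For a directed graph with edge costs at least 1, and for any $0\le\beta<1$ and $0<\epsilon\le1$, Algorithm 1 returns a $(1+\epsilon)\beta$-edge disruptor of cost
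$$O\big(\sqrt{\lambda b}+b\ln(2b)+\sqrt\lambda/\epsilon\big)\cdot\mathrm{OPT}.$$

*Proof:* Lemma 1 and $\mathrm{OPT}\ge1$ justify line 1. Since $W\le2\,\mathrm{OPT}$, we have $\Lambda=O(\lambda)$. Lemmas 5 and 6 bound the cost, and the stopping rule of Phase 2 bounds the connectivity. □

*Time complexity:* The relaxation is solved once. Each split increases the number of SCCs that contain a terminal, so there are fewer than $n$ splits. Each split calls Lemma 3 at most $n$ times, on at most $2n$ points. The expected running time is therefore polynomial in the input size. The guarantees on cost and connectivity hold on every run.

## 4 β-VERTEX DISRUPTOR

Because Theorem 2 allows terminals, it transfers to vertex removal with no loss in either the cost or the level of disruption.

*Theorem 3:* For a directed graph with vertex costs at least 1, and for any $0\le\beta<1$ and $0<\epsilon\le1$, one can find in expected polynomial time a $(1+\epsilon)\beta$-vertex disruptor of cost
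$$O\big(\sqrt{\lambda b}+b\ln(2b)+\sqrt\lambda/\epsilon\big)\cdot\mathrm{OPT}.$$

*Proof:* The split graph has $2n$ vertices, $n$ terminals and edge costs at least 1. By Lemma 2, its optimal β-edge disruptor costs exactly OPT. Apply Theorem 2, and convert the output by Lemma 2. □

### 4.1 Bounding the size of every component

An *α-separator* is a set of edges, or of vertices, whose removal leaves no SCC with more than $\alpha n$ vertices. The vertex algorithm of [1] calls the $O(\log n\log\log n)$ pseudo-approximation of [6] for this problem. Lemma 4 applies to it directly.

*Corollary 1:* Let $G$ be a directed graph with costs at least 1, and let $1/n\le\alpha<1$ and $0<\epsilon\le1$. Suppose that an optimal edge or vertex α-separator has cost $\mathrm{OPT}>0$. Define λ as before, and put $b=1+\ln(1/\alpha)$. In expected polynomial time one can find a $(1+\epsilon)\alpha$-separator of the same kind and of cost
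$$O\Big(\frac{\sqrt{\lambda b}+b\ln(2b)}{\epsilon}\Big)\cdot\mathrm{OPT}.$$

*Proof:* The conversions in Lemma 2 create no new strongly connected terminal pair. It therefore suffices to treat edge removal, with sizes measured in terminals.

Replace (3) by the constraints
$$\sum_{v\in T\setminus\{u\}}(1-y_{uv})\le\alpha n-1\qquad(u\in T).$$
The construction in Lemma 1 shows that this is a relaxation. Compute $W$ and Λ as in Algorithm 1.

An SCC $S$ with $s>(1+\epsilon)\alpha n$ terminals has $2y(S)\ge s(s-\alpha n)$. Hence $D(S)\ge\epsilon/6$ and $\omega(S)/D(S)\le24W/\epsilon$. Split such SCCs by Lemma 4, with $\tau=b$, until none remains. As in Lemma 5, the minima in (7) sum to at most $2b$ for each vertex. The total cost is $O(KbW/\epsilon)$, as claimed. □

## 5 CONCLUSION

We gave one rounding algorithm for edge and vertex disruptors in directed networks, valid at every level β with a multiplicative slack $1+\epsilon$. For fixed β and ε, and costs at least 1, its ratio depends only on the cost of the optimal attack. For fixed ε and $\exp(-\ln n/(\ln\ln n)^2)\le\beta\le1/16$, its ratio $O(\sqrt{\log n\log(1/\beta)})$ matches the integrality gap of the relaxation. That lower bound concerns the relaxation and is not a hardness result. The term $b\ln(2b)$ comes from Case 1 of Lemma 3, and we have not removed it.
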